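# EDMONDS' ALGORITHM IN LOGARITHMICALLY MANY ROUNDS OVER ORDERED SEMIGROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edmonds' algorithm finds a minimum-cost arborescence when the arc costs lie in any commutative semigroup with a compatible total preorder. We ask how much of its sequential character is necessary in this setting, where costs cannot be subtracted or cancelled. We show that, on a graph with $n$ vertices, $6\lceil\log_2 n\rceil+1$ rounds of polynomially many simultaneous comparisons suffice. With polynomially many comparisons per round this is optimal up to a constant factor, even for real costs. If semigroup operations take unit time, the algorithm runs in $O(\log^3 n)$ time on polynomially many processors. For real costs we also give an algorithm that uses $O(\log n)$ min-plus matrix products and runs in $O(\log n)$ time on a CRCW PRAM with $O(n^4)$ processors and unit-time arithmetic.

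**Key words.** Minimum Cost Arborescence, Ordered Semigroup, Parallel Algorithm, Comparison Rounds, Tournament.

## 1. Introduction

The minimum-cost arborescence problem is solved by the cycle contraction algorithm of Chu and Liu [4] and Edmonds [5]. Georgiadis [11] showed that the algorithm needs very little from the costs. They may come from any commutative semigroup with a total preorder under which addition is monotone.

The algorithm may perform $\Omega(n)$ nested contractions, each chosen according to the outcome of the previous one. Some adaptivity is indispensable, since a fixed circuit of additions and minima for the problem has exponential size (Jerrum and Snir [12]). For real costs, Lovász [13] grouped the contractions into $O(\log n)$ stages, each of which solves a shortest path problem; see also Fischer and Oshman [8]. With repeated squaring this takes $O(\log^2 n)$ min-plus matrix products, and so $O(\log^2 n)$ rounds of comparisons or CRCW time. To our knowledge these are the best previous bounds for arbitrary real costs. The lengths in those shortest path problems are differences of costs, so the method does not apply to semigroups.

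In this paper we determine, up to a constant factor, how many rounds of polynomially many comparisons the problem of [11] requires. The answer is $\Theta(\log n)$. The upper bound holds under the axioms of [11] alone, and it improves on the previous bound even for real costs. The polynomial is large, and we do not try to reduce it. For real costs we give a second algorithm, whose parallel time and processor bounds are those of all-pairs shortest paths by repeated squaring.

We use several known ideas. Growing a cycle along cheapest paths is due to Lovász. Overlapping the stages according to component size is in the spirit of the undirected algorithm of Chong, Han and Lam [3]. We also use the facts that a tournament has a dominating set of logarithmic size [6], and that sorting methods find Hamiltonian paths in tournaments [1]. The lower bound adapts the parametric argument of Mulmuley and Shah [14]. The main new ingredient is a relation between paths which replaces the comparison of their reduced costs. It is not transitive, but it is total and its consequences survive later contractions.

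Section 2 fixes the terminology. Section 3 gives the general algorithm and the lower bound. Section 4 treats special cost structures, and real costs in particular.

## 2. Terminology and Definitions

As in [11], costs lie in a set $V$ with a relation $\preceq$ and an operation $\oplus$ such that:

1. $\preceq$ is total and transitive.
2. $\oplus$ is commutative and associative.
3. $v_1\preceq v_2$ and $v_3\preceq v_4$ imply $v_1\oplus v_3\preceq v_2\oplus v_4$.

Let $G=(N,A)$ be a directed graph with $n\ge2$ vertices, without loops or parallel arcs, and with a root $r$. We direct arborescences *towards* $r$; reversing all arcs gives the convention of [11]. Thus an *arborescence* is an acyclic arc set with exactly one arc leaving each vertex other than $r$. Its cost is the $\oplus$-sum of its arc costs. We assume that no arc leaves $r$ and that $r$ is reachable from every vertex.

A *comparison* tests whether one sum of arc costs is $\preceq$ another. A *round* is a set of comparisons chosen using only $G$ and the answers from earlier rounds. In statements about parallel time, a PRAM cell may hold an element of $V$, and $\oplus$ and $\preceq$ take unit time.

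The *nodes* of a *network* are the classes of a partition of $N$ in which $\{r\}$ is a class. Its arcs are all arcs of $G$ that join different classes, so parallel arcs are kept. Each arc has a cost in $V$. Each non-root node has a designated *base arc*, which has minimum cost among the arcs leaving it. A *base cycle* is a cycle of base arcs. The *size* of a set of nodes is the number of vertices of $G$ in it.

For an arc set $\sigma$, let $t(\sigma)$ be the set of nodes that are tails of its arcs. A *selection* is an arc set with distinct tails. Let $\sigma$ be a selection and let $X\supseteq t(\sigma)$ be a nonempty set of non-root nodes. We write $C_X(\sigma)$ for the sum of the costs of the arcs of $\sigma$ and of the base arcs of the nodes in $X-t(\sigma)$. Then

$$\sigma'\subseteq\sigma\ \Longrightarrow\ C_X(\sigma')\preceq C_X(\sigma).\tag{2.1}$$

Also, if $X\subseteq Y$ and $\tau$ is a selection with $t(\tau)\subseteq Y-X$, then

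$$C_X(\sigma')\preceq C_X(\sigma)\ \Longrightarrow\ C_Y(\sigma'\cup\tau)\preceq C_Y(\sigma\cup\tau).\tag{2.2}$$

The *contraction* of a base cycle with node set $Z$ merges $Z$ into one node. Each arc $e$ leaving $Z$ receives the cost $C_Z(\{e\})$, and a cheapest such arc becomes the base arc of the new node. Other costs and base arcs do not change.

An arborescence of the contracted network leaves $Z$ by a single arc $e$. Its *expansion* adds the base arcs of all nodes of $Z$ except the tail of $e$. We use the following form of the result of [11]: *the expansion of a minimum-cost arborescence has minimum cost.* Indeed, expansion preserves cost. Moreover, every arborescence of the uncontracted network has an arc leaving $Z$ after which the path to $r$ avoids $Z$. Replacing its other arcs with tails in $Z$ by base arcs gives an expansion that costs no more.

Paths are directed and simple. Paths, prefixes and subpaths have at least one arc unless stated otherwise. An *exit path* of $X$ is a path $R$ with $t(R)\subseteq X$ that ends outside $X$. A *cheapest exit path from $z$* minimizes $C_X$ among the exit paths that start at $z$.

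A path $Q'$ *dominates* a path $Q$, written $Q'\trianglelefteq Q$, if every prefix $P$ of $Q'$, including $Q'$ itself, satisfies

$$C_U(P)\preceq C_U(Q),\qquad\text{where } U=t(P)\cup t(Q).\tag{2.3}$$

As an example, take real costs with $\oplus=\max$. Let nodes $u,v,w$ have base arcs of costs $0,0,5$, and let arcs $a,b,e$ leave them with costs $1,2,5$ respectively. Then $C_{\{u,v,w\}}(b)=C_{\{u,v,w\}}(a)=5$, although $C_{\{u,v\}}(b)=2$ and $C_{\{u,v\}}(a)=1$. So (2.2) cannot be reversed. Also $b\trianglelefteq e$ and $e\trianglelefteq a$, but $b$ does not dominate $a$.

## 3. The Parallel Algorithm and Its Optimality

We start with three properties of domination.

**LEMMA 3.1.** *Every path is dominated by each of its prefixes. Of any two paths, at least one dominates the other.*

*Proof.* The first statement follows from (2.1). For the second, write $P'\to P$ if $C_U(P')\preceq C_U(P)$ for $U=t(P')\cup t(P)$. This relation is total. If $P'\to P$ and $P$ is a prefix of $Q$, then $P'\to Q$ by (2.2) and (2.1).

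If each prefix $P'$ of $Q'$ satisfies $P'\to P$ for some prefix $P$ of $Q$, it follows that $Q'\trianglelefteq Q$. Otherwise some prefix $P'$ of $Q'$ satisfies $P\to P'$ for every prefix $P$ of $Q$, and then $Q\trianglelefteq Q'$. $\square$

**LEMMA 3.2.** *Let $Q'\trianglelefteq Q$ in a network $H$. Let $H'$ arise from $H$ by a sequence of contractions that involve no node of $t(Q)$. Let $W$ be the walk in $H'$ formed by the surviving arcs of $Q'$. Then, for every prefix $P$ of $W$ and every selection $\sigma\subseteq P$, we have in $H'$*

$$C_U(\sigma)\preceq C_U(Q),\qquad\text{where } U=t(P)\cup t(Q).$$

*Proof.* We use induction on the number of contractions. If there are none, apply (2.1) and (2.3). Otherwise let the last contraction merge a cycle $Z$ of a network $H^-$ into the node $\zeta$. A minus superscript refers to $H^-$. Let $P^-$ be the prefix of $W^-$ with the same last arc as $P$, and let $U^-=t(P^-)\cup t(Q)$ in $H^-$.

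If $P^-$ has no tail in $Z$, the assertion is the same as in $H^-$. Otherwise the last arc of $P^-$ with tail in $Z$ leaves $Z$, so $\zeta\in t(P)$. By (2.1) we may assume that $\sigma$ contains an arc leaving $\zeta$. Then

$$C_U(\sigma)=C^-_{U^-\cup Z}(\sigma)\preceq C^-_{U^-\cup Z}(Q)\preceq C_U(Q).$$

The equality is the contraction rule. The first inequality is the induction hypothesis combined with (2.2). The second holds because $Q$ has no tail in $Z$, and the base arc of $\zeta$ costs at least $C^-_Z(\emptyset)$. $\square$

**LEMMA 3.3.** *In Lemma 3.2, suppose that $Q'$ and $Q$ have the same start and the same end in $H$. Let $R=R_1QR_2$ be an exit path of a set $X$ in $H'$. Then $X$ has an exit path $R'=R_1'P'R_2'$ with the same start as $R$ such that:*

- *$C_X(R')\preceq C_X(R)$;*
- *$R_1'$ is a prefix of $R_1$ and $R_2'$ is a suffix of $R_2$, where any of these four paths may be empty;*
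- *every subpath of $P'$ whose tails are all nodes of $H$ is a subpath of $Q'$.*

*Proof.* Let $P$ be the shortest prefix of $W$ whose end $y$ is outside $X$ or in $t(R_2)$. It exists because $W$ ends where $Q$ does. By minimality, $t(P)\subseteq X-t(R_2)$.

Let $x$ be the first node of $R_1$ that lies in $t(P)$; the last node of $R_1$ is such a node. Let $R_1'$ be the part of $R_1$ up to $x$. Let $R_2'$ be the part of $R_2$ from $y$ if $y\in X$, and empty otherwise. Form a path $P'$ from $x$ to $y$ by always taking the last arc of $P$ that leaves the current node. Then $R'=R_1'P'R_2'$ is an exit path of $X$.

The tails of $R_1'$ and $R_2'$ avoid $U=t(P)\cup t(Q)\subseteq X$. Hence Lemma 3.2, (2.2) and (2.1) give

$$C_X(R')\preceq C_X(R_1'\cup Q\cup R_2')\preceq C_X(R).$$

Finally, $Q'$ is a simple path in $H$. So two consecutive arcs of $P'$ that meet at a node of $H$ are also consecutive in $Q'$. $\square$

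**Doubling.** A *family* in a network is a set of paths that contains all single arcs and is closed under taking subpaths. Its *candidates* are its members and all paths that are concatenations of two members. A subpath of a candidate is a candidate.

To *double* a family, determine $\trianglelefteq$ on all pairs of candidates. This takes one round. Then, for each ordered pair of nodes $(u,v)$, consider the candidates from $u$ to $v$. Repeatedly choose a remaining candidate that dominates at least half of the remaining ones, and discard those it dominates. Such a candidate exists by Lemma 3.1 and averaging. The new family consists of all single arcs and all subpaths of chosen candidates.

In this way every candidate is dominated by a member of the new family with the same start and end. Out of $q$ candidates at most $1+\log_2q$ are chosen. Since $q\le2^{n^2}$, a doubled family has polynomial size. In all our uses $q$ is therefore polynomial, and the families have $O(n^4\log n)$ members.

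**Stages.** Let $G_0$ be $G$ with base arcs chosen. Stage $i=0,1,\dots$ turns $G_i$ into $G_{i+1}$ by contractions, and maintains the following properties.

- **I:** $G_i$ has no base cycle of size at most $2^i$.
- **II:** Every node created in stage $i$ has size greater than $2^i$.

Property I holds for $G_0$. Stage 0 starts with the family of single arcs. Stage $i$ first doubles its family five times in $G_i$, obtaining a family $\mathcal F_i$, and then performs its contractions. Stage $i+1$ starts with all single arcs of $G_{i+1}$ and those members of $\mathcal F_i$ none of whose tails were contracted.

The next theorem shows that five doublings per stage are enough. It covers all small sets $X$ at once, so we need not know in advance which sets will be contracted.

**THEOREM 3.4.** *Suppose that the stages before stage $i$ have Property II. Let $X$ be a set of non-root nodes of $G_i$ of size at most $2^{i+1}$, and let $z\in X$. Then $\mathcal F_i$ contains a cheapest exit path of $X$ from $z$.*

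*Proof.* In this proof an *optimal path* is a cheapest exit path of $X$ from $z$ in $G_i$.

Fix $j\le i$. Call a node of $X$ *old* if it is already a node of $G_j$, and *young* otherwise. Let $h_j$ be the number of young nodes and put $w_j=2^{i+1-j}$. By Property II, $h_j\le w_j$. Also $h_i=0$. For a family $\mathcal F$ in $G_j$, let $p(\mathcal F)$ be the least $p$ such that some optimal path is a concatenation of single arcs with young tails and of $p$ members of $\mathcal F$ with only old tails.

We claim that, if $\mathcal F'$ is obtained by doubling $\mathcal F$ in $G_j$, then

$$p(\mathcal F')-1\le\tfrac12\big(p(\mathcal F)-1+3h_j\big).\tag{3.1}$$

Take an optimal path and a decomposition attaining $p(\mathcal F)$. The members of $\mathcal F$ in it form at most $h_j+1$ runs, separated by arcs with young tails. Join consecutive members of each run in pairs, leaving at most one unpaired. This gives $k\le(p(\mathcal F)+h_j+1)/2$ *segments*, each a candidate with only old tails. Mark them *open*.

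We now modify the path, keeping it optimal. It will always consist of arcs with young tails and at most $k$ segments, each marked open or closed. An open segment is a candidate with only old tails. In a closed segment, every subpath with only old tails belongs to $\mathcal F'$. Both conditions pass to subpaths.

While there is an open segment $Q$, take $Q'\in\mathcal F'$ that dominates it and has the same start and end in $G_j$. Apply Lemma 3.3 with $H=G_j$ and $H'=G_i$. The new path is optimal. The segment $Q$ is replaced by $P'$, which we may mark closed. Every other segment is kept, shortened or removed. So the number of open segments falls.

When all segments are closed, cut out of them the arcs with young tails. There are at most $h_j$ such arcs, because the path is simple and its tails lie in $X$. Hence $p(\mathcal F')\le k+h_j$, which gives (3.1).

Next we show that $p-1\le9w_j$ at the start of stage $j$. For $j=0$ this holds because an exit path of $X$ has at most $w_0$ arcs. If it holds for $j$, then five applications of (3.1) give

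$$p(\mathcal F_j)-1\le\tfrac{9}{32}w_j+3h_j.\tag{3.2}$$

Let $j<i$. The members of $\mathcal F_j$ with only old tails pass to the family of stage $j+1$. At most $h_j$ single arcs have tails that become old, and each of them now counts as a member. So at the start of stage $j+1$ we have $p-1\le(\frac9{32}+4)w_j\le9w_{j+1}$.

For $j=i$ we have $w_i=2$ and $h_i=0$. Then (3.2) gives $p(\mathcal F_i)=1$, and there are no young tails. So an optimal path belongs to $\mathcal F_i$. $\square$

**The contractions of a stage.** Let $Z$ be the node set of a base cycle of $G_i$ of size at most $2^{i+1}$, and fix $z\in Z$. For a node $v$, let $B(v)$ be the set of nodes reachable from $v$ along base arcs, including $v$. The *basin* of $Z$ is the set of all $v$ with $Z\subseteq B(v)$. Different cycles have disjoint basins.

Put $X_0=Z$. Given $X_s$, choose a cheapest exit path $E_s$ of $X_s$ from $z$, with last arc $e_s=(u_s,v_s)$. If $X_s\cup B(v_s)$ lies in the basin and has size at most $2^{i+1}$, call this set $X_{s+1}$. Otherwise stop. We call $X_0\subset X_1\subset\cdots$ a *growth sequence* of $Z$. Each $X_s$ is closed under following base arcs of $G_i$.

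For $v\in Z$, let $P_v$ be the possibly empty path of base arcs from $z$ to $v$. For $v\in X_{s+1}-X_s$, let $P_v$ consist of $P_{u_s}$, the arc $e_s$, and the base arcs from $v_s$ to $v$.

**LEMMA 3.5.** *The sets of a growth sequence can be formed by successive contractions of base cycles, with $e_s$ as the base arc of the node $X_s$. If $G_i$ has Property I and this is done for every base cycle of size at most $2^{i+1}$, then stage $i$ has Property II and $G_{i+1}$ has Property I.*

*Proof.* All costs $C_X$ below refer to $G_i$. Suppose that $X_0,\dots,X_s$ have been formed in this way. By induction and the contraction rule, an arc $e$ that leaves $X_s$ from the node $v$ of $G_i$ now has cost $C_{X_s}(P_ve)$. We claim, also by induction on $s$, that

$$C_{X_s}(P_ve)\preceq C_{X_s}(R)\tag{3.3}$$

for every exit path $R$ of $X_s$ from $z$ with last arc $e$.

If $v\in Z$, the left side equals $C_{X_s}(\{e\})$, and (2.1) applies. Otherwise $v\in X_{k+1}-X_k$ for some $k<s$. Then $R$ has a prefix $R_0$ that is an exit path of $X_k$, and

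$$C_{X_k}(P_{u_k}e_k)\preceq C_{X_k}(E_k)\preceq C_{X_k}(R_0).$$

Now (2.2) with $\tau=\{e\}$, followed by (2.1), gives (3.3).

By (3.3), the cost of $e_s$ is at most $C_{X_s}(E_s)$. This in turn is at most the cost $C_{X_s}(P_ve)$ of any arc $e$ leaving $X_s$. So $e_s$ may be taken as the base arc. If $X_{s+1}$ is defined, then the node $X_s$ and the nodes of $X_{s+1}-X_s$ form a base cycle, and the induction continues.

Property II follows from Property I for $G_i$. Suppose that $G_{i+1}$ has a base cycle of size at most $2^{i+1}$. By Property II it contains at most one new node. If it contains none, it is a base cycle of $G_i$ and would have been contracted. If it contains one, the growth sequence of that node would not have stopped. $\square$

It remains to find a whole growth sequence in one round. Determine $\trianglelefteq$ on all pairs of members of $\mathcal F_i$. For each member that starts at $z$, list its prefixes in order of length. Merge all these lists along a balanced binary tree, keeping repetitions. To merge two lists, output the first remaining path of the left list if it dominates the first remaining path of the right list, and output the latter otherwise. When one list is exhausted, append the rest of the other.

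In each initial list every path dominates the next. By Lemma 3.1, merging preserves this property. It also preserves the order within each list. So the final list $Q_1,Q_2,\dots$ satisfies $Q_{k-1}\trianglelefteq Q_k$, and every proper prefix of $Q_k$ occurs before position $k$.

**LEMMA 3.6.** *Let $X$ and $z$ be as in Theorem 3.4. The first path of this list that ends outside $X$ is a cheapest exit path of $X$ from $z$.*

*Proof.* Let this path be $Q_a$; it exists by Theorem 3.4. Its proper prefixes end in $X$, so it is an exit path. We show by induction on $k\ge a$ that $t(Q_k)\subseteq X$ implies $C_X(Q_a)\preceq C_X(Q_k)$.

Let $k>a$, and let $P$ be the longest prefix of $Q_{k-1}$ with all tails in $X$. By (2.3) and (2.2), $C_X(P)\preceq C_X(Q_k)$. Either $P=Q_{k-1}$, or $P$ ends outside $X$. In both cases $P$ occurs at one of the positions $a,\dots,k-1$, so the induction hypothesis applies to it.

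By Theorem 3.4 the list contains a cheapest exit path, necessarily at a position $k\ge a$. $\square$

Choose each $E_s$ by Lemma 3.6. Let $Y_k$ be the union of $Z$ and of the sets $B(v)$ for the ends $v$ of $Q_1,\dots,Q_k$. If $X_s=Y_k$, then the first set $Y_a$ larger than $X_s$ is $X_s\cup B(v_s)$, with $E_s=Q_a$. So the growth sequence consists exactly of the distinct sets $Y_k$, $k\ge0$, that lie in the basin and have size at most $2^{i+1}$. This completes the algorithm.

**Algorithm P.**

*Contraction Phase*

1. Choose a base arc for each vertex other than $r$. Start with the family of single arcs. Perform steps 2–4 for $i=0,\dots,\lceil\log_2n\rceil-1$.
2. Double the family five times, obtaining $\mathcal F_i$.
3. For every base cycle of $G_i$ of size at most $2^{i+1}$, form the merged list and read off the growth sequence.
4. Contract all growth sequences, obtaining $G_{i+1}$. Drop the paths with a contracted tail from the family, and add all single arcs of $G_{i+1}$.

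*Expansion Phase*

5. Take the base arcs of the last network and undo the stages in reverse order. If a node $X$ created in stage $i$ is left by an arc $e$ with tail $v$ in $G_i$, use the path $P_ve$ and the base arcs of the other nodes of $X$.

**THEOREM 3.7.** *For costs satisfying Properties 1–3 of Section 2, Algorithm P finds a minimum-cost arborescence in at most $6\lceil\log_2n\rceil+1$ rounds of $n^{O(1)}$ comparisons. With unit-time $\oplus$ and $\preceq$, it runs in $O(\log^3n)$ time on a CREW PRAM with $n^{O(1)}$ processors.*

*Proof.* By Lemma 3.5 the algorithm performs a sequence of contractions of base cycles. By Property I the last network has no base cycle, so its base arcs form a minimum-cost arborescence. Step 5 is the corresponding sequence of expansions. Hence the output is optimal.

Step 1 takes one round. In each stage, step 2 takes five rounds and step 3 takes one. There are $O(n^8\log^2n)$ candidates, and testing one ordered pair takes fewer than $n$ comparisons.

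We check that a stage takes $O(\log^2n)$ time. Each sum has at most $n$ terms and takes $O(\log n)$ time. A doubling makes $O(\log n)$ successive choices, each in $O(\log n)$ time. The merging has $O(\log n)$ levels. A single merge follows a successor function on pairs of list positions, so pointer jumping performs it in $O(\log n)$ time. Pointer jumping also gives the sets $B(v)$, the base cycles and their basins, after which the sets $Y_k$ are computed independently. Finally, the paths $P_v$ form a tree rooted at $z$ whose arcs are known from the growth sequence. So these paths, the new costs and the expansion of the stage take $O(\log n)$ time. $\square$

For the lower bound we use the following theorem of Carstensen [2]; see also [14] and [10, Theorem 1]. There are acyclic digraphs on $n$ vertices, with two vertices $s,r$ and arc lengths affine in a real parameter $\lambda$, such that the distance from $s$ to $r$ has $n^{\Omega(\log n)}$ linear pieces as a function of $\lambda$.

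**THEOREM 3.8.** *An algorithm that finds a minimum-cost arborescence for all real costs, using at most $q\ge2$ comparisons per round, needs $\Omega(\log^2n/\log q)$ rounds in the worst case. For $q=n^{O(1)}$ this is $\Omega(\log n)$.*

*Proof.* Take such a digraph, and delete the arcs entering $s$ or leaving $r$. Restrict $\lambda$ to a bounded interval with all breakpoints in its interior. Let $\pi$ be a topological numbering, and add $M(\pi(v)-\pi(u))$ to the length of each arc $(u,v)$. For large $M$ all lengths become positive, and all paths from $s$ to $r$ gain the same amount.

Add an arc of cost zero from every vertex other than $s$ and $r$ to $s$. Every arborescence contains a path from $s$ to $r$ of the original digraph, and every such path extends to an arborescence at no cost. So an optimal arborescence contains a shortest path. As $\lambda$ varies, the algorithm must therefore produce $n^{\Omega(\log n)}$ different outputs.

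Each comparison tests the sign of an affine function of $\lambda$. A round thus divides an interval into at most $2q+1$ intervals or points on which its answers are constant. So $k$ rounds allow at most $(2q+1)^k$ outputs. $\square$

## 4. Applications

Theorem 3.7 covers the minimum-cost, bottleneck and lexicographic problems of [11]. The last two can also be reduced to ordinary sums, by sorting and using exponentially growing weights. In general, however, a totally ordered commutative monoid need not even be an ordered quotient of a cancellative one [7]. The theorem needs no such representation. For example, it applies to every commutative, associative and monotone operation on $[0,1]$, such as a triangular norm or conorm, whether or not it is continuous.

For real costs, subtraction lets us replace the families by one matrix and carry out each stage in constant time. The rest of this section proves this. The argument works in any totally ordered abelian group.

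Subtract from each arc cost the least cost of an arc with the same tail. We may then assume that $c\ge0$ and that a zero-cost arc leaves every vertex other than $r$.

We use the primal-dual form of Edmonds' algorithm [5, 9]. Given numbers $y_X\ge0$ for sets $X\subseteq N-\{r\}$, put

$$y(u,v)=\sum_{X:\ u\in X,\ v\notin X}y_X,\qquad c_y(u,v)=c(u,v)-y(u,v).$$

The function $y(\cdot,\cdot)$ satisfies the triangle inequality. An arc is *tight* if $c_y=0$ on it. Let $\delta$ denote distance with respect to the current $c_y$.

We start from $y=0$. A *raise* increases $y_X$ while keeping $c_y\ge0$, where $X$ is strongly connected by tight arcs and no tight arc leaves $X$. Tight arcs stay tight, so a singleton is never raised. A set raised later either contains or is disjoint from a set raised earlier. Hence the raised sets form a laminar family, and

$$\text{no set is raised after one of its proper supersets has been raised.}\tag{4.1}$$

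A maximal raise creates a new tight arc. So any sequence of raises can be continued until no raise is possible. At that point every vertex has a tight path to $r$.

Below, $(D*D)(u,w)=\min_v\{D(u,v)+D(v,w)\}$.

**Algorithm R.**

1. Let $D$ equal $c$ on arcs, $0$ on the diagonal and $\infty$ elsewhere. Perform steps 2–4 a total of $\lceil\log_2n\rceil$ times.
2. Compute $D'=D*D$. For each $u\ne r$ put
$$\rho(u)=\min\{D'(u,v):\ D'(u,v)<D(u,v)\ \text{ or }\ D(v,u)>0\}.$$
Call $u$ a *leader* if $\rho(u)>0$ and $u$ maximizes $\rho$ among the vertices $u'$ with $D(u,u')=0$. Ties are broken by a fixed order of the vertices.
3. For each leader $u$, put $\varphi(v)=\min\{D(u,v),\rho(u)\}$. For all $v,w$ with $\varphi(v)<\varphi(w)$, subtract $\varphi(w)-\varphi(v)$ from $D(v,w)$. If $0=\theta_0<\dots<\theta_k$ are the values of $\varphi$, increase $y_X$ by $\theta_{s+1}-\theta_s$ for each set $X=\{v:\varphi(v)\le\theta_s\}$ with $s<k$.
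4. Replace $D$ by $D*D$, four times.

**LEMMA 4.1.** *Throughout Algorithm R, $D\ge\delta$ on all pairs, $D\le c_y$ on arcs, and the diagonal of $D$ is zero. Step 3 is a sequence of raises and leaves $D(v,w)+y(v,w)$ unchanged. For every $u\neq r$, it raises the sets containing $u$ by a total of at least $\rho(u)$.*

*Proof.* The conditions on $D$ hold initially and are preserved by squaring. Assume that they hold before step 2, and let $\rho(u)>0$. We first show that

$$\min\{D(u,v),\rho(u)\}=\min\{\delta(u,v),\rho(u)\}\quad\text{for all }v.\tag{4.2}$$

If not, some $v$ has $\delta(u,v)<\min\{D(u,v),\rho(u)\}$. On a shortest path from $u$ to $v$, let $x$ be the first vertex with $D(u,x)>\delta(u,x)$, and let $w$ precede it. Then

$$D'(u,x)\le\delta(u,w)+c_y(w,x)=\delta(u,x)<D(u,x).$$

So $\rho(u)\le\delta(u,x)\le\delta(u,v)$, a contradiction. Since $D(r,u)=\infty$, we have $\rho(u)\le D(u,r)$. With (4.2) this gives $\rho(u)\le\delta(u,r)<\infty$.

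Call $\{v:\delta(u,v)<\rho(u)\}$ the *ball* of $u$. It does not contain $r$. By (4.2) and the definition of $\rho$, every $v$ in the ball has $D(v,u)=0$. If the balls of $u$ and $u'$ meet, it follows that each contains the centre of the other, so $D(u,u')=D(u',u)=0$. This applies in particular when $\rho(u')>0$ and $\delta(u,u')=0$. Hence $D(u,u')=0$ is an equivalence relation on the vertices with $\rho>0$. Each class has one leader, and different leaders have disjoint balls. They therefore change disjoint sets of rows.

Let $u$ be a leader. By (4.2), $\varphi(w)-\varphi(v)\le c_y(v,w)$ on every arc. Increase the values of the level sets $X_s=\{v:\varphi(v)\le\theta_s\}$ in the order $s=0,1,\dots$. When $X_s$ is reached, the shortest paths from $u$ to its vertices have become tight. Every vertex of $X_s$ has a tight path to $u$. Every arc leaving $X_s$ still has reduced cost at least $\theta_{s+1}-\theta_s$. So the increase is a raise.

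Together these raises add $\max\{0,\varphi(w)-\varphi(v)\}$ to $y(v,w)$, which is the amount subtracted from $D(v,w)$. By the triangle inequality, $\delta(v,w)$ falls by at least as much. So the conditions on $D$ persist. Finally, every vertex in the class of $u$ lies in all the sets $X_s$. These are raised by a total of $\theta_k=\rho(u)$, the largest value of $\rho$ in the class. $\square$

**LEMMA 4.2.** *When Algorithm R ends, no raise is possible.*

*Proof.* Continue the raises of the algorithm until none is possible. Let $y^*$ be the result and $\mathcal L$ the family of all raised sets. Call $X$ *complete* when $y_X=y^*_X$. We must show that the algorithm itself completes every set.

The *$j$-clusters* are the maximal sets among the singletons and the members of $\mathcal L$ of size at most $2^j$. Let $c_j\ge0$ be the reduced cost obtained by using $y^*$ only on sets of size at most $2^j$. In terms of the current $D$ and $y$, put

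$$D_j(u,v)=D(u,v)+\sum_{X:\ |X|>2^j,\ u\in X,\ v\notin X}y_X.$$

We prove that the following hold after $j$ iterations.

- **(a)** Every set of size at most $2^j$ is complete.
- **(b)** If $P$ is a walk from $u$ to $v$, and the $j$-clusters it meets have total size at most $2^{j+1}$, then $D_j(u,v)\le c_j(P)$.

Both are immediate for $j=0$. Once (a) holds, step 3 leaves $D_j$ unchanged. By the triangle inequality, a squaring of $D$ replaces $D_j$ by a matrix that is at most $D_j*D_j$. So (b) remains true once it holds.

Assume (a) and (b) for $j$. Call a $(j+1)$-cluster *new* if its size exceeds $2^j$, and let $X$ be new. The members of $\mathcal L$ inside $X$ of size greater than $2^j$ cannot be disjoint, so they form a chain $X_1\subset\dots\subset X_k=X$. Fix $u\in X_1$, and put

$$\gamma(v)=\sum_{s:\ v\notin X_s}(y^*_{X_s}-y_{X_s}).$$

Each $X_s$ is strongly connected by $y^*$-tight arcs. By induction on $s$, every $v\in X_s$ has two $y^*$-tight paths inside $X_s$:

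- A path from $v$ to $u$ that leaves no set of the chain. To obtain it, follow a tight path to its first vertex in $X_{s-1}$ and continue inductively.
- A path from $u$ to $v$ that enters no set of the chain. To obtain it, keep a tight path from its last vertex in $X_{s-1}$ onwards, and reach that vertex inductively.

Their $c_j$-lengths are $0$ and $\sum_{s:\,v\notin X_s}y^*_{X_s}$. Statement (b) applies to both, and gives

$$D(v,u)=0,\qquad D(u,v)\le\gamma(v)\qquad(v\in X).\tag{4.3}$$

On the other hand, $c_{y^*}\ge0$ implies $\delta(u,v)\ge\gamma(v)$ for every vertex $v$. So in step 2 of iteration $j+1$ we have $D'(u,v)=D(u,v)=\delta(u,v)$ for $v\in X$, and no vertex of $X$ takes part in the minimum defining $\rho(u)$. Every vertex $v\notin X$ has $D'(u,v)\ge\gamma(v)=\gamma(r)$. Hence $\rho(u)\ge\gamma(r)$, which is the total amount that the chain lacks.

By Lemma 4.1, step 3 raises the sets containing $u$ by at least $\gamma(r)$. By (a), each set so raised belongs to the chain or properly contains $X$. If one properly contains $X$, the chain is complete by (4.1). Otherwise the chain receives all that it lacks. This proves (a) for $j+1$. Since (4.3) persists, we now also have $D_{j+1}(u,v)=D_{j+1}(v,u)=0$ for all $v\in X$.

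To prove (b) for $j+1$, let $P$ meet $(j+1)$-clusters of total size at most $4\cdot2^j$. Each cluster is strongly connected by arcs with $c_{j+1}=0$. So we may assume that $P$ never returns to a cluster it has left.

The walk visits at most three new clusters. Its other clusters are $j$-clusters and form at most four runs. Split each run into groups, ending a group as soon as its total size exceeds $2^j$. Each group has size at most $2^{j+1}$. The new clusters and the groups of size greater than $2^j$ number at most three together, and there are at most four other groups. So $P$ consists of at most seven parts, joined by at most six arcs.

After step 3, these parts and arcs satisfy the following.

- For the part $P'$ in a group, from $v$ to $w$, we have $D_{j+1}(v,w)\le D_j(v,w)\le c_j(P')=c_{j+1}(P')$.
- On a joining arc, $D_{j+1}\le c_{j+1}$, by Lemma 4.1 and (a) for $j+1$.
- The part in a new cluster can be replaced by two steps of $D_{j+1}$-length zero.

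Thus the ends of $P$ are joined by at most $7+6+3=16$ steps whose total $D_{j+1}$-length is at most $c_{j+1}(P)$. The four squarings of step 4 give (b) for $j+1$.

For $j=\lceil\log_2n\rceil$, statement (a) says that $y=y^*$. $\square$

**THEOREM 4.3.** *For real costs, with unit-time addition, subtraction and comparison, a minimum-cost arborescence can be found in $O(\log n)$ time on a CRCW PRAM with $O(n^4)$ processors, or in $O(\log^2n)$ time on a CREW PRAM with $O(n^3)$ processors. For integer costs with polynomially many bits, it can be found by unbounded fan-in Boolean circuits of polynomial size and depth $O(\log n)$, that is, in $\mathrm{AC}^1$.*

*Proof.* Run Algorithm R, maintaining $c_y$ and recording the raised sets. These sets, the singletons and $N$ form a tree under inclusion with fewer than $2n$ members. For each non-singleton member $X$, the tight arcs define a graph on its children. This graph is strongly connected if $X\ne N$. If $X=N$, every child can reach the child $\{r\}$, by Lemma 4.2.

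Assign a vertex $x(X)\in X$ to each member, starting with $x(N)=r$. Let $Y$ be a child of $X$. If $x(X)\in Y$, put $x(Y)=x(X)$. Otherwise take a path with fewest arcs, in the graph on the children, from $Y$ to the child containing $x(X)$. Choose its first arc, and let $x(Y)$ be the tail of that arc.

By induction from the leaves, the arcs chosen inside $X$ form an arborescence of $X$ with root $x(X)$. So the chosen arcs form a tight arborescence of $G$ that leaves each raised set exactly once. Its cost is $\sum_Xy_X$. Every arborescence leaves each raised set at least once, and so costs at least this much.

For each $Y$, the vertex $x(Y)$ is a function of $x(X)$. All these functions can be tabulated after one unweighted all-pairs distance computation on fewer than $2n$ nodes. They are then composed along the tree in $O(\log n)$ steps of pointer jumping.

The whole procedure therefore has $O(\log n)$ steps. Each involves $O(n^2)$ minima over $O(n)$ terms and $O(n^3)$ independent elementary operations. Such a step takes constant time with $O(n^4)$ CRCW processors, and $O(\log n)$ time with $O(n^3)$ CREW processors. For integer costs all finite numbers that occur have polynomially many bits, so each step is computed by a circuit of constant depth and polynomial size. $\square$
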